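# From Cones to Parabolas: A Second-Order Bound for F-Measure Optimization by Cost-Sensitive Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bascol et al. bound the F-measure lost by a cost-sensitive classifier by a linear function of the error $|t-t^\star|$ on its cost parameter. We show that this loss is quadratic, for every hypothesis class and all class-conditional distributions, unless the logarithm of the imbalance ratio lies in a set of arbitrarily small length. More generally, the exponent $1+s$ holds outside a set of small $s$-dimensional Hausdorff content. For a typical imbalance ratio, it follows that a grid of $n$ costs has error $O(n^{-2})$, and that $\log_2\log_2(1/\epsilon)+O(1)$ sequential calls to the learner reach accuracy $\epsilon$. Lower bounds for randomized algorithms show that the exponents are optimal and that the number of calls is optimal up to an additive constant.

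**Keywords:** F-measure, Cost-Sensitive Learning, Theory.

## 1 Introduction

The $F_\beta$-measure is a weighted harmonic mean of precision and recall, and a standard criterion when positive examples are rare. Since it is a ratio of counts, it cannot be maximized by minimizing an average loss. It can be maximized by a *wrapper*, which calls a cost-sensitive learner with several values of a cost parameter $t$ and keeps the best classifier. The number of calls needed depends on how much is lost when $t$ misses its unknown optimal value $t^\star$.

Earlier answers are of two kinds. The first kind makes no assumption on the data. Parambath et al. [PUG14] bound the loss by a multiple of $|t-t^\star|$, which gives error $O(1/n)$ for a grid of $n$ costs. Bascol et al. read this bound as a cone in the $(t,F)$ plane and reduce its slope [BEF+18, BEF+19]. Bisection [NRSA15, MMZ25, MZ26] and Dinkelbach's iteration [Din67, Rad92, NKJ15] reach accuracy $\epsilon$ in $O(\log(1/\epsilon))$ calls. Worst-case optimal deterministic methods for the underlying root-finding problem are studied in [MRF27].

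The second kind obtains faster rates from regularity assumptions. These include margin conditions on the regression function [Chz19, DV26], smoothness of the parametric problem [Sch76, CZX25], and a Gaussian prior on smooth functions [NRW95]. Such assumptions are hard to justify for the 0/1 loss over a restricted class.

This paper obtains fast rates with no regularity assumption. The hypothesis class and the class-conditional distributions are arbitrary. We only exclude a small set of values of one number, the *skew* $b=\beta^2P/N$, where $P$ and $N$ are the class proportions. The results thus hold for $\beta=1$ and most imbalance ratios, or for a fixed dataset and most $\beta$. This viewpoint is borrowed from smoothed analysis [ST04]. There are three contributions:

- we replace $|t-t^\star|$ in the main theorem of [BEF+18] by $|t-t^\star|^{1+s}$, for every $s\in[0,1]$. The case $s=0$ is a cone and has no exceptions. The case $s=1$ is a parabola and fails only on a set of values of $\ln b$ of length at most $\delta$;
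- we deduce that, for a typical skew, $\log_2\log_2(1/\epsilon)+O(1)$ sequential calls suffice, and that $r$ rounds of $n$ parallel calls give error $O(n^{-(2^{r+1}-2)})$;
- we prove that these results are optimal. This covers the coefficient of the parabola up to an absolute factor, the exponents, and the number of sequential calls up to an additive constant. We also show that the exceptional set cannot be removed.

Section 2 fixes the notations and recalls the bound to be improved. Section 3 gives the algorithms, the new bound and the rates. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Notations and context

We fix a family of hypotheses $\mathcal H$ and the distribution of the instances within each class. These may be the empirical distributions of a training set.

### 2.1 The binary classification setting

Let $P\in(0,1)$ be the proportion of positives, $N=1-P$, and $\rho=N/P$ the imbalance ratio. A hypothesis $h$ has a false positive rate $x=x(h)$ and a recall $y=y(h)$. Let $\mathcal R\subset[0,1]^2$ be the closure of the set of these pairs. It depends on neither $\beta$ nor $P$, and we assume that it contains a point with $y>0$. As in [PUG14], points of the closure are treated as classifiers.

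The error profile of $h$ is $\boldsymbol e(h)=(P(1-y),Nx)$, and its F-measure is

$$F(h)=\frac{(1+\beta^2)\,y}{\beta^2+y+\rho x}=\frac{1+\beta^2}{1+\rho\,(x+b)/y},\qquad b=\frac{\beta^2}{\rho}.\tag{1}$$

We call a point of $\mathcal R$ *$b$-optimal* if it minimizes $(x+b)/y$. By (1), these points are the maximizers of $F$. We write

$$F^\star=t^\star=\max_h F(h),\qquad \Phi=\frac1{\beta^2P},\qquad \gamma=\frac{\beta^2}{1+\beta^2}.$$

The costs are $a(t)=(1+\beta^2-t,\;t)$. A classifier $h$ is *$\varepsilon_1$-optimal at $t$* if $\langle a(t),\boldsymbol e(h)\rangle$ is within $\varepsilon_1$ of its minimum. A call $wLearn(t)$ returns such a classifier. The learner is *exact* if $\varepsilon_1=0$. We set $\xi=\Phi\varepsilon_1$.

### 2.2 The multiclass classification setting

Suppose there are $L$ classes, with class 1 as the reference class. Let $P$ be the total proportion of the other classes, and $y$ the fraction of their examples that are correctly classified. Let $x$ be the fraction of class 1 that is misclassified. The multiclass-micro F-measure and the weighted error of [PUG14, BEF+18] are then exactly those of Section 2.1. All our results therefore apply to them, with constants independent of $L$.

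### 2.3 Base results

**Proposition 1** (Theorem 1 of [BEF+18]). *In the binary setting, let $h$ be $\varepsilon_1$-optimal at $t$, and let $M'$ be the supremum of $\|\boldsymbol e(h')\|_2$ over the classifiers with $F(h')>F(h)$. Then*

$$F^\star\le F(h)+\sqrt2\,\Phi\,(\|\boldsymbol e(h)\|_2+M')\,|t-t^\star|+\Phi\varepsilon_1 .$$

We use the parametric form of the problem [Din67]. For $t\ge0$, define

$$D(h)=\frac{\beta^2+y+\rho x}{\beta^2}\ge1,\qquad g_h(t)=D(h)\,(F(h)-t)=\frac y\gamma-tD(h),\qquad G(t)=\max_h g_h(t).$$

The function $G$ is convex and $G(t^\star)=0$. Expanding gives $g_h(t)=(1-t)/\gamma-\Phi\langle a(t),\boldsymbol e(h)\rangle$. Hence $h$ is $\varepsilon_1$-optimal at $t$ exactly when $g_h(t)\ge G(t)-\xi$. For such an $h$, comparison with a maximizer of $F$ gives

$$g_h(t)+\xi\ \ge\ G(t)\ \ge\ t^\star-t\qquad\text{whenever }t\le t^\star.\tag{2}$$

In particular, $F(h)\ge t-\xi$ whenever $t\le t^\star$.

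The *$s$-content* $|Z|_s$ of a set $Z\subset\mathbb R$ is the infimum of $\sum_j|I_j|^s$ over the finite or countable covers of $Z$ by intervals of positive length. Thus $|Z|_1$ is the Lebesgue outer measure, and $|Z|_0<1$ means that $Z$ is empty.

We also need Vitali's covering lemma [Mat95, Theorem 2.1]. Any family of closed intervals of positive and bounded lengths has a countable disjoint subfamily whose members, dilated five times about their centers, cover the union of the family.

## 3 Contributions

We first describe two wrappers. We then prove the new bound and use it to analyze them.

### 3.1 Algorithms

Both wrappers are built from known steps, and the contribution lies in their analysis. Neither uses the parameters $s$ and $\delta$ of that analysis. Algorithm 1 is Dinkelbach's iteration [Din67] with a warm start.

> **Algorithm 1** (sequential)
>
> **Input:** accuracy $\epsilon$, learner $wLearn$, tolerance $\xi$.
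>
> 1. Initialize $t=1$.
> 2. **repeat** $t=t/2$; $h=wLearn(t)$ **until** $F(h)\ge t$.
> 3. **repeat** $t=F(h)$; $h=wLearn(t)$ **until** $g_h(t)\le\epsilon+3\xi$.
> 4. Return the best classifier trained.

Algorithm 2 refines a grid and prunes the search space with chords of $G$, as in the interval Dinkelbach method (see [CZX25]). Its first round is a plain grid search.

> **Algorithm 2** (parallel)
>
> **Input:** grid size $n\ge2$, number of rounds $r$, learner $wLearn$, tolerance $\xi$.
>
> Initialize $[l,U]=[0,1]$. Repeat $r$ times, stopping if $l=U$:
>
> 1. Take equally spaced points $l=t_1<\dots<t_n=U$, and set $h_i=wLearn(t_i)$.
> 2. Let $\bar G$ interpolate linearly the values $g_{h_i}(t_i)+\xi$ at the points $t_i$.
> 3. Set $U=\min\big\{U,\ \min_{t\in[t_1,t_n]}\big(t+\max(0,\bar G(t))\big)\big\}$.
> 4. Set $l=\max\{l,\ \max_iF(h_i)\}$.
>
> Return $U$ and the best classifier trained.

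### 3.2 A second-order bound for the optimal F-measure

The proof has two steps. An error on the cost is equivalent to an error on the skew. The optimal recall is monotone in the skew, so it can change quickly only near a small set of skews.

The first lemma is a quantitative form of the known correspondence between costs, skews and points of the ROC convex hull [Fla03, FK15]. For $t\ge0$, set

$$\tau=\frac{|t-t^\star|}{\gamma\,(t^\star)^2}.$$

**Lemma 1.** *If $\tau\le1/4$, every maximizer of $h\mapsto g_h(t)$ is $b'$-optimal for some $b'>0$ with $|\ln b'-\ln b|\le2\tau$.*

**Proof.** The assumption implies $t\ge\frac34t^\star$. Define

$$u(t)=\frac{1+\beta^2-t}{\rho t},\qquad f(u)=\max_{(x,y)\in\mathcal R}(uy-x).$$

Then $g_h(t)=\frac tb\,(u(t)y-x-b)$, so $G(t^\star)=0$ gives $f(u(t^\star))=b$. Put $b'=f(u(t))$. The function $f$ is 1-Lipschitz, hence

$$\Big|\frac{b'}b-1\Big|\le\frac{|u(t)-u(t^\star)|}{b}=\frac{|t-t^\star|}{\gamma\,t\,t^\star}\le\frac43\tau\le\frac13 .$$

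It follows that $b'>0$ and $|\ln(b'/b)|\le\frac32\cdot\frac43\tau=2\tau$.

Every point of $\mathcal R$ satisfies $u(t)y\le x+b'$. A maximizer of $g_h(t)$ achieves equality, so it has $y>0$ and minimizes $(x+b')/y$. □

The second lemma applies the covering argument behind the Hardy–Littlewood maximal inequality to the optimal recall.

**Lemma 2.** *Let $s\in[0,1]$ and $\delta\in(0,1)$. There is a set $Z\subset\mathbb R$, depending only on $\mathcal R$, $s$ and $\delta$, with $|Z|_s\le\delta$ and the following property. If $\ln b\notin Z$, $(x,y)$ is $b$-optimal, $(x',y')$ is $b'$-optimal, and $|\ln b'-\ln b|\le\ell$ with $\ell>0$, then*

$$|y-y'|\le(10\ell)^s/\delta .$$

**Proof.** Let $(x,y)$ be $b$-optimal and $(x',y')$ be $b'$-optimal, with $b<b'$. Adding the inequalities

$$\frac{x+b}{y}\le\frac{x'+b}{y'},\qquad\frac{x'+b'}{y'}\le\frac{x+b'}{y}$$

gives $(b'-b)/y'\le(b'-b)/y$, that is, $y\le y'$.

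For an interval $I$, let $\omega(I)$ be the diameter of the set of recalls of the points that are $e^z$-optimal for some $z\in I$. Recalls lie in $[0,1]$ and are monotone in the skew. Therefore $\sum_j\omega(I_j)\le1$ for any disjoint intervals $I_j$.

Let $Z$ be the set of centers of the intervals $I=[z-\ell,z+\ell]$, $\ell>0$, such that $\omega(I)>(10\ell)^s/\delta$. The stated property holds outside $Z$ by definition. If $s=0$, there is no such interval. If $s>0$, all of them have $\ell<1/10$. Vitali's lemma then provides disjoint ones $I_j$, of radii $\ell_j$, whose dilates cover $Z$. Thus

$$|Z|_s\le\sum_j(10\ell_j)^s\le\delta\sum_j\omega(I_j)\le\delta.\qquad\square$$

From now on $Z$ is this set, $h^\star$ is a maximizer of $F$, and

$$K=\frac{20^s}{\delta\,\gamma^{1+s}\,(F^\star)^{1+2s}}\ \ge 1 .$$

**Lemma 3.** *Suppose $\ln b\notin Z$. Let $t\ge0$ and let $h_t$ maximize $g_h(t)$. Then*

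$$|y(h_t)-y(h^\star)|\le\gamma t^\star K\,|t-t^\star|^s\qquad\text{and}\qquad G(t)\le g_{h^\star}(t)+K|t-t^\star|^{1+s}.$$

**Proof.** The right-hand side of the first inequality equals $(20\tau)^s/\delta$, with the convention $0^0=1$. If $\tau>1/4$, it exceeds 1. If $\tau\le1/4$, apply Lemma 1, then Lemma 2 with $\ell$ decreasing to $2\tau$.

For the second inequality, consider the affine function $\Lambda=g_{h_t}-g_{h^\star}$. It satisfies $\Lambda(t^\star)\le0$ and $\Lambda(0)=(y(h_t)-y(h^\star))/\gamma$. Hence

$$G(t)-g_{h^\star}(t)=\frac t{t^\star}\Lambda(t^\star)+\Big(1-\frac t{t^\star}\Big)\Lambda(0)\le\frac{|t-t^\star|}{\gamma t^\star}\,|y(h_t)-y(h^\star)|,$$

and the first inequality concludes. □

**Theorem 1.** *Let $s\in[0,1]$ and $\delta\in(0,1)$. For any hypothesis class and any class-conditional distributions, there is a set $Z\subset\mathbb R$ with $|Z|_s\le\delta$ such that the following holds whenever $\ln(\beta^2P/N)\notin Z$. For all $t\in[0,1]$, $\varepsilon_1\ge0$ and $\eta>0$, every classifier $h$ that is $\varepsilon_1$-optimal at $t$ satisfies*

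$$F^\star\le F(h)+(1+\eta)\Big[(1+1/\eta)^s\,K\,|t-t^\star|^{1+s}+\Phi\varepsilon_1\Big].\tag{3}$$

*In particular, outside a set of values of $\ln(\beta^2P/N)$ of Lebesgue measure at most $\delta$,*

$$F^\star\le F(h)+\frac{80}{\delta\,\gamma^2\,(F^\star)^3}\,(t-t^\star)^2+2\Phi\varepsilon_1 .\tag{4}$$

**Proof.** Let $\Lambda=g_h-g_{h^\star}$. Then $\Lambda(t)\ge-\xi$. Since $D(h)\ge1$, we also have $F^\star-F(h)\le-\Lambda(t^\star)$. Put $t'=t+(t-t^\star)/\eta$, so that

$$t^\star=(1+\eta)t-\eta t',\qquad|t'-t^\star|=(1+1/\eta)\,|t-t^\star|.$$

If $t'\ge0$, Lemma 3 gives $\Lambda(t')\le K|t'-t^\star|^{1+s}$. As $\Lambda$ is affine,

$$-\Lambda(t^\star)=-(1+\eta)\Lambda(t)+\eta\Lambda(t')\le(1+\eta)\xi+\eta\,(1+1/\eta)^{1+s}K|t-t^\star|^{1+s},$$

which is (3).

If $t'<0$, then $t<t^\star<(1+1/\eta)(t^\star-t)$. By (2) and $K\ge(t^\star)^{-s}$,

$$F^\star-F(h)\le t^\star-t+\xi\le(1+1/\eta)^sK(t^\star-t)^{1+s}+\xi .$$

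This proves (3) in both cases. Taking $s=\eta=1$ gives (4). □

For $s=0$ the set $Z$ is empty. Letting $\delta\to1$ and $\eta\to0$ then gives a bound of the form of Proposition 1, with slope $1/(\gamma F^\star)$ and the same offset $\Phi\varepsilon_1$. For $s>0$, the mismatch term is of smaller order than that of any cone as $t\to t^\star$. The budget $\delta$ covers the whole real line, so the bound does not degrade at extreme imbalance ratios except through $F^\star$.

### 3.3 Speed of convergence

In this section we use (3) with $\eta=1$, in the form

$$F^\star-F(h)\le4K|t-t^\star|^{1+s}+2\xi.\tag{5}$$

**Proposition 2.** *Let $0<\epsilon\le1/2$ and assume $4\xi\le F^\star$. For every skew, Algorithm 1 stops and returns a classifier with $F(h)\ge F^\star-\epsilon-4\xi$. If $s>0$ and $\ln b\notin Z$, it makes at most*

$$\log_{1+s}\log_2\frac1\epsilon+\frac Cs\ln\frac2{\delta\gamma F^\star}$$

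*calls, where $C$ is an absolute constant.*

*On a training set with $m\ge2$ positives, with an exact learner, $s=1$ and $\ln b\notin Z$, the algorithm run with $\epsilon=0$ returns an exact maximizer after at most $\log_2\log_2m+C\ln\frac2{\delta\gamma F^\star}$ calls.*

The assumption on $\xi$ only excludes cases where the guarantee is empty.

**Proof.** By (2), the first loop ends at the latest when $t\le\frac34t^\star$. It therefore makes $O(\ln(2/F^\star))$ calls and ends with $F(h)\ge\frac38t^\star$.

Let $t_k$ and $h_k$ be the cost and the classifier of the $k$-th call of the second loop. Write

$$D_k=D(h_k),\qquad\sigma_k=F(h_k)-t_k,\qquad\Delta_k=t^\star-t_k\ge0 .$$

By (2), $\Delta_k\le D_k\sigma_k+\xi$. At the final call this gives $\Delta_k\le\epsilon+4\xi$. Since $t_k$ is the F-measure of a trained classifier, the output is as claimed.

We now consider only non-final calls, for which $D_k\sigma_k>\epsilon+3\xi$. Along them $t_k$ increases, so

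$$D_k=\frac{y(h_k)}{\gamma F(h_k)}\le\bar D:=\frac8{3\gamma F^\star}.$$

Following Radzik [Rad92], we use the potential $V_k=D_k^2\sigma_k$. It satisfies

$$\epsilon+3\xi<V_k\le\bar D^2\Delta_k,\qquad\Delta_k\le\tfrac43V_k,\qquad V_{k+1}\le\tfrac49V_k.\tag{6}$$

The first two relations follow from $1\le D_k\le\bar D$ and $\sigma_k\le\Delta_k\le\frac43D_k\sigma_k$. The third follows by squaring

$$\tfrac43D_k\sigma_k\ge D_k\sigma_k+\xi\ge g_{h_{k+1}}(t_k)=D_{k+1}(\sigma_k+\sigma_{k+1})\ge2D_{k+1}\sqrt{\sigma_k\sigma_{k+1}} .$$

In particular, the algorithm stops for every skew.

Now let $\ln b\notin Z$ and $W_k=(8K)^{1/s}\Delta_k$. Unless the algorithm stops earlier, it goes through three phases.

1. By (6), $W_k\le1/2$ after $O(\ln\bar D+s^{-1}\ln(8K))$ calls.
2. By (5), $\Delta_{k+1}\le4K\Delta_k^{1+s}+2\xi$. As long as $\Delta_{k+1}>4\xi$, this implies $W_{k+1}\le W_k^{1+s}$. After $\lceil\log_{1+s}\log_2(1/\epsilon)\rceil$ more calls, we have $\Delta_k\le\max(\epsilon,4\xi)$.
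3. Now $V_k\le\frac43\bar D^2(\epsilon+3\xi)$, and (6) allows only $O(\ln\bar D)$ further calls.

Adding these counts gives the stated bound.

For the last claim, the first phase is unchanged, and $W_k\le1/m$ after $\lceil\log_2\log_2m\rceil$ more calls. Lemma 3 then gives $|y(h_k)-y(h^\star)|\le K\Delta_k<1/m$. Recalls are multiples of $1/m$, so these two are equal. Since $h_k$ is optimal at $t_k>0$, we get $x(h_k)\le x(h^\star)$, and thus $F(h_k)=F^\star$. The next call is made at $t^\star$ and is final. □

Intersecting the sets $Z$ over all $\delta$ and all $s>0$ leaves a set of Hausdorff dimension zero. Outside that set, Algorithm 1 makes $O(\log\log(1/\epsilon))$ calls, with a constant depending on the instance.

For parallel calls, define

$$\kappa_r=\sum_{i=1}^r(1+s)^i .$$

This equals $r$ for $s=0$ and $2^{r+1}-2$ for $s=1$.

**Proposition 3.** *For every skew, Algorithm 2 maintains $l\le F^\star\le U$ and returns a classifier with $F(h)\ge l$. If $\ln b\notin Z$, then after $r$ rounds*

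$$U-l\le\left(\frac{(20K)^{1/(1+s)}}{n-1}\right)^{\kappa_r}+6\Phi\varepsilon_1 .$$

**Proof.** By convexity, $\bar G\ge G$ on $[t_1,t_n]$. By (2), $F^\star\le t+\max(0,G(t))$ for every $t$. This proves the first claim.

Let $w$ and $w'$ be the values of $U-l$ before and after a round, and let $\Delta=w/(n-1)$. Two consecutive grid points surround $t^\star$. At both of them, Lemma 3 gives $\bar G\le g_{h^\star}+K\Delta^{1+s}+\xi$. Since $g_{h^\star}$ is affine and vanishes at $t^\star$, we get $\bar G(t^\star)\le K\Delta^{1+s}+\xi$.

The new $U$ is thus at most $t^\star+K\Delta^{1+s}+\xi$. By (5), the new $l$ is at least $t^\star-4K\Delta^{1+s}-2\xi$. With $q=(20K)^{1/(1+s)}/(n-1)$, this reads

$$w'\le\tfrac14(qw)^{1+s}+3\xi .$$

We may assume $q\le1$ and $6\xi\le1$, since otherwise the bound exceeds 1. If $w\le q^{\kappa_r}+6\xi$, then

$$w'\le\tfrac12\big(q^{(1+s)(1+\kappa_r)}+6\xi\big)+3\xi\le q^{\kappa_{r+1}}+6\xi .$$

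The result follows by induction from $\kappa_0=0$. □

## 4 Lower bounds

### 4.1 Tightness of the parabola

Two classifiers suffice to show that exceptional skews are unavoidable, and that (4) has the right dependence on $\delta$, $\beta$ and $F^\star$.

**Proposition 4.** *Let $\beta>0$, $0<\delta\le1/4$ and $0<F_0\le1/4$. There are a class of two classifiers and an interval of values of $\ln b$ of length $2\delta$ on which the following holds. We have $F_0\le F^\star\le2F_0$, and some classifier $h$, exactly optimal at some $t\in[0,1]$, satisfies*

$$F^\star-F(h)>\frac{(t-t^\star)^2}{11\,\delta\,\gamma^2\,(F^\star)^3}.$$

**Proof.** Define $y_0\in(0,1)$ by $\gamma(1/y_0-1)=1/F_0-1$, and fix $0<b_0\le y_0$. Take

$$h=(0,y_0),\qquad h^\star=(b_0/y_0-b_0,\ 1).$$

Let $b=b_0e^v$ with $0<v\le2\delta$, and set $w=1-e^{-v}\le2\delta$. By (1), $F(h)=F_0$ and $1/F(h^\star)-1=(1-w)(1/F_0-1)$. Hence $F^\star=F(h^\star)\in[F_0,2F_0]$, and

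$$F^\star-F(h)=F^\star(1-F_0)\,w .$$

Both classifiers are optimal at the cost $t$ with $u(t)=b_0/y_0$, where $u$ is as in Lemma 1. Since $u(t^\star)-u(t)=b-b_0$, we have $1/t^\star-1/t=\gamma w$. It follows that $t\le2t^\star\le1$ and $0<t-t^\star\le2\gamma w(t^\star)^2$. Therefore

$$\frac{F^\star-F(h)}{(t-t^\star)^2}\ge\frac{1-F_0}{4w\gamma^2(F^\star)^3}\ge\frac{3}{32\,\delta\gamma^2(F^\star)^3}.\qquad\square$$

### 4.2 Tightness of the rates

Fix $\beta$ and $s\in(0,1]$. Let $\nu$ be a probability measure with compact support in $(0,\infty)$. We call it *$s$-regular* if there is $A\ge1$ such that:

- $\nu(I)\le A|I|^s$ for every interval $I$;
- for every $\ell\in(0,1]$, the support is covered by at most $A\ell^{-s}$ intervals of length $\ell$.

Any bounded density on a compact interval is 1-regular. Cantor measures give examples with $s<1$.

The skew $b$ is drawn from $\nu$ after the class-conditional distributions have been fixed. A wrapper knows $\beta$ and $b$, and may be randomized. In each round it submits at most $n$ pairs of nonnegative class costs and observes the error profiles of the trained classifiers. It finally returns one of these classifiers. Grid search, CONE, bisection and Algorithms 1 and 2 all fit this model.

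**Theorem 2.** *Let $\nu$ be $s$-regular. There is $c=c(\beta,\nu)\in(0,1)$ with the following property. For every $n\ge1$ and every wrapper, there are class-conditional distributions on $[0,1]$ and an exact learner over the threshold classifiers such that, for all $r\ge1$, every classifier $h$ trained in the first $r$ rounds satisfies*

$$F^\star-F(h)\ge(c/n)^{\kappa_{r+J}} .$$

*Here $J\ge0$ is an integer that depends on $b$ and on the wrapper's randomness, and $\mathbb E J\le1/2$. In particular, $J=0$ with probability at least $1/2$.*

**Proof.** We build a random ROC curve with independent perturbations at a sequence of scales, and show that each round resolves at most one scale. All constants depend only on $\beta$ and $\nu$.

*Step 1: two properties of $\nu$.* Let $I$ be an interval with $\nu(I)\ge q$, and let $a$ be an endpoint of $I$. The part of $I$ within distance $(q/2A)^{1/s}$ of $a$ has mass at most $q/2$. Hence

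$$\int_I|v-a|\,d\nu(v)\ge c_0\,q^{1+1/s},\qquad c_0=\tfrac12(2A)^{-1/s}.\tag{7}$$

Next, $\nu$ has no atoms. In any interval of length $\ell$, the points $b$ with $\nu([b,b+\ell])\le q$ therefore have mass at most $q$. Summing over a cover of the support gives, for $\ell\le1$,

$$\nu\{b:\nu([b,b+\ell])\le q\}\le Aq\ell^{-s}.\tag{8}$$

The same holds for $[b-\ell,b]$.

*Step 2: a family of instances.* Let $\bar v$ be the mean of $\nu$ and $\mu=\min(1,1/\bar v)$. Consider a function $w$ with values in $[\frac12,\frac32]$ such that $\int w\,d\nu=1$ and $\int vw(v)\,d\nu(v)=\bar v$. For $v\ge0$, define

$$\phi(v)=v+\mu\int\min(v,v')\,w(v')\,d\nu(v').$$

This function is concave and continuously differentiable, with $1\le\phi'\le2$. Set

$$y(v)=\frac1{\phi'(v)},\qquad x(v)=\frac{\phi(v)}{\phi'(v)}-v=\mu\,y(v)\int_{v'\le v}v'w(v')\,d\nu(v').$$

These functions are continuous and nondecreasing. They trace an arc from $(0,1/(1+\mu))$ to $(\mu\bar v,1)$. Complete the arc by a vertical segment from $(0,0)$ and a horizontal segment to $(1,1)$. After parametrization by $[0,1]$, the two coordinates of this curve are distribution functions. Taking them as the class-conditional distributions makes the curve the set $\mathcal R$ of the classifiers $\mathbf 1[X\le\theta]$.

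By concavity, for all $v$ and $b'$,

$$\frac{x(v)+b'}{y(v)}=\phi(v)+\phi'(v)(b'-v)\ge\phi(b'),\tag{9}$$

with equality at $v=b'$. The two added segments are dominated by the ends of the arc.

A call with positive costs maximizes $uy-x$ for some $u>0$ determined by the costs and $\rho$. By (9), the point $h_v=(x(v),y(v))$ with $v=\phi^{-1}(u)$ is an exact answer. The learner returns it, and we say that the call *lands at* $v$. A call with a zero cost lands at $0$ or $\infty$. It is answered by the corresponding end of the arc, which does not depend on $w$.

For $b'=b$, the difference between the two sides of the inequality in (9) is $\mu\int_I|v'-b|\,w(v')\,d\nu(v')$, where $I$ is the interval between $b$ and $v$. Both sides are at most $2(1+b)$. So (1) and (7) give a constant $c'>0$ with

$$F^\star-F(h_v)\ge c'\,\nu(I)^{1+1/s}.\tag{10}$$

*Step 3: a random function $w$.* Let $[b_-,b_+]$ be the convex hull of the support of $\nu$. Define

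$$c_1=\frac{\mu c_0^2}{24}\,(2^7A)^{-1-2/s},\qquad\ell_1=\min(1,b_-/2),$$

$$\ell_{k+1}=\Big(\frac{c_1}{32}\Big)^k\frac{\ell_k^{1+s}}n,\qquad\frac1{q_k}=\big\lceil2^{k+5}A\ell_k^{-s}\big\rceil .$$

At level $k\ge1$, partition $[b_-,b_+]$ into consecutive intervals $I_{k,i}$ of mass $q_k$, with $\nu$-barycenters $m_{k,i}$. For each $i$ other than the first and the last, write $m_{k,i}=\lambda m_{k,i-1}+(1-\lambda)m_{k,i+1}$ and set

$$\chi_{k,i}=\mathbf 1_{I_{k,i}}-\lambda\mathbf 1_{I_{k,i-1}}-(1-\lambda)\mathbf 1_{I_{k,i+1}},\qquad\psi_{k,i}(v)=\int\min(v,v')\,\chi_{k,i}(v')\,d\nu(v').$$

Then $\int\chi_{k,i}\,d\nu=\int v\chi_{k,i}\,d\nu=0$. Let $B_{k,i}$ be the union of the three intervals. Both $\psi_{k,i}$ and its derivative vanish outside the interior of $B_{k,i}$.

The function $\psi_{k,i}$ is concave on $I_{k,i}$. Its values at the endpoints $a<a'$ of $I_{k,i}$ are

$$\lambda\int_{I_{k,i-1}}(a-v)\,d\nu(v)\qquad\text{and}\qquad(1-\lambda)\int_{I_{k,i+1}}(v-a')\,d\nu(v).$$

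By (7), both integrals are at least $c_0q_k^{1+1/s}$. Consecutive barycenters are therefore at least $c_0q_k^{1/s}$ apart, so $\min(\lambda,1-\lambda)\ge c_0q_k^{1/s}/|B_{k,i}|$. Thus

$$\psi_{k,i}\ge c_0^2\,q_k^{1+2/s}/|B_{k,i}|\qquad\text{on }I_{k,i}.\tag{11}$$

Let the $\zeta_{k,i}$ be independent, uniform on $[-1,1]$, and independent of $b$. Take

$$w=1+\sum_{k\ge1}\frac{2^{-k}}6\sum_i\zeta_{k,i}\,\chi_{k,i}.$$

At each point, at most three terms of each level are nonzero. Hence $w$ meets the conditions of Step 2.

Call $b$ *typical at level $k$* if both $[b-\ell_k,b]$ and $[b,b+\ell_k]$ have mass greater than $2q_k$. By (8), this fails with probability at most $4Aq_k\ell_k^{-s}\le2^{-k-3}$. If it holds, then $b$ lies in an interval $I_{k,i}$ that is neither the first nor the last, and $B_{k,i}\subset[b-\ell_k,b+\ell_k]$. Using (11) and $q_k\ge2^{-k-6}\ell_k^s/A$, the coefficient of $\zeta_{k,i}$ in $\phi(b)$ is then

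$$\frac{\mu2^{-k}}6\,\psi_{k,i}(b)\ge c_1^k\,\ell_k^{1+s}.\tag{12}$$

*Step 4: one level per round.* Fix $j\ge0$, and fix $b$ typical at all levels $k>j$. For $k>j$, let $E_k$ be the event that no call of the first $k-j-1$ rounds lands in $[b-\ell_k,b+\ell_k]$. The event $E_{j+1}$ is certain.

To bound the probability of $E_k\setminus E_{k+1}$, condition on the wrapper's randomness and on all coefficients except the coefficient $\zeta=\zeta_{k,i}$ of (12). Outside the interior of $[b-\ell_k,b+\ell_k]$, neither $\phi$ nor $\phi'$ depends on $\zeta$. So whether a given call lands in this interval does not depend on $\zeta$, and neither does the answer to a call that lands outside. By induction on the rounds, the event $E_k$ does not depend on $\zeta$. On that event, the calls of round $k-j$ do not depend on $\zeta$ either.

If $E_k$ holds and $E_{k+1}$ fails, one of these calls satisfies $|u-\phi(b)|\le2\ell_{k+1}$. By (12), $\phi(b)$ is conditionally uniform on an interval of length at least $2c_1^k\ell_k^{1+s}$. Hence

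$$\Pr(E_k\setminus E_{k+1})\le\frac{2n\,\ell_{k+1}}{c_1^k\,\ell_k^{1+s}}=2\cdot32^{-k}\le2^{-k-3}.$$

Now let $b$ be random and sum over $k>j$. With probability at least $1-2^{-j-2}$, the skew is typical at all levels $k>j$ and all the events $E_k$ hold.

On this event, let $r\ge1$ and $p=r+j$. Every call of the first $r$ rounds lands farther than $\ell_{p+1}$ from $b$. By (10), its answer $h$ satisfies

$$F^\star-F(h)\ge c'\,q_{p+1}^{1+1/s}\ge c_2^{\,p+1}\,\ell_{p+1}^{1+s}$$

for a constant $c_2>0$. Unrolling the definition of $\ell_{p+1}$, and using $\sum_kk(1+s)^{-k}<\infty$, we get

$$(1+s)\ln\frac1{\ell_{p+1}}=(1+s)^{p+1}\ln\frac1{\ell_1}+\sum_{k=1}^p(1+s)^{p-k+1}\Big(\ln n+k\ln\frac{32}{c_1}\Big)\le\kappa_p\ln n+C(1+s)^p .$$

Since $(1+s)^p\le\kappa_p$ and $p+1\le2\kappa_p$, there is a constant $c\in(0,1)$ such that $F^\star-F(h)\ge(c/n)^{\kappa_{r+j}}$ for all $r\ge1$.

Let $J$ be the least $j$ for which this last conclusion holds. Then $\Pr(J>j)\le2^{-j-2}$, so $\mathbb EJ\le1/2$. By Fubini's theorem, the same bound holds for some fixed value of the coefficients $\zeta_{k,i}$. This value defines the required instance. □

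Theorem 2 matches the exponent of Proposition 3 for every number of rounds. For sequential wrappers it gives a sharper statement.

**Corollary 1.** *Let the skew be drawn from an $s$-regular measure $\nu$. Consider exact learners and classes that contain the constant positive classifier. Among wrappers that always return a classifier with $F(h)\ge F^\star-\epsilon$, the smallest worst-case expected number of calls is*

$$\log_{1+s}\log_2(1/\epsilon)+O(1),\qquad0<\epsilon\le1/2,$$

*where the $O(1)$ term is bounded in terms of $\beta$ and $\nu$. For a bounded density, this is $\log_2\log_2(1/\epsilon)+O(1)$.*

**Proof.** The constant positive classifier bounds $F^\star$ away from zero on the support of $\nu$. Moreover, $|Z|_s\le\delta$ implies that the event $\ln b\in Z$ has outer probability at most $Ab_+^s\delta$. By Proposition 2, the number of calls of Algorithm 1 exceeds $\log_{1+s}\log_2(1/\epsilon)+C'\ln(2/\delta)$ with probability at most $Ab_+^s\delta$, for a constant $C'$. The algorithm does not depend on $\delta$, so integrating this tail gives the upper bound.

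For the lower bound, apply Theorem 2 with $n=1$. A wrapper that succeeds after $T$ calls must have $c^{\kappa_{T+J}}\le\epsilon$. Since $\kappa_p\le(1+s)^{p+1}/s$, this gives $T+J\ge\log_{1+s}\log_2(1/\epsilon)-O(1)$. Taking expectations concludes. □

The same instances show that the exponent of Theorem 1 is optimal for each $s\in(0,1]$. Take $w\equiv1$. By (8) and the Borel–Cantelli lemma, $\nu$-almost every $b$ satisfies $\nu([b,b+2^{-k}])>2^{-ks}/k^2$ for all large $k$. The call that lands at $b+2^{-k}$ has $|t-t^\star|=O(2^{-k})$. By (10), its loss is at least $c'2^{-k(1+s)}k^{-2-2/s}$. Every exponent larger than $1+s$ therefore fails on a set of full $\nu$-measure, and such a set has positive $s$-content.

## 5 Conclusion

The cones of [PUG14, BEF+18, BEF+19] have the right order only near exceptional imbalance ratios. For almost every ratio, the F-measure lost to a wrong cost is quadratic, whatever the hypothesis class and the class-conditional distributions. The resulting rates for grids, parallel rounds and sequential search cannot be improved by any wrapper that observes only error profiles.

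Theorem 1 does not say whether a given pair $(\beta,P)$ is exceptional, and its term in $\varepsilon_1$ still requires control of the learner's weighted 0/1 error. The accuracy certificates of both algorithms hold for every skew, so only their speed depends on the exceptional set. A natural next question is whether a similar bound holds for macro-averaged F-measures, where several costs must be tuned together.
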